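# The Exact Price of the Bandit Framework for A/B Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit-based A/B test, an agent uses past data to choose the sign or direction in which each new pseudo-outcome is counted, and the cumulative reward is compared with a normal quantile. This paper determines how powerful such tests can be. We prove that the entire power function of *any* test with $n$ observations is reproduced by a one-tailed bandit test with $4n/3$ observations, at every level and for any number of metrics. The policy is explicit, and the match is exact in the Gaussian limit. The factor $4/3$ cannot be lowered for the two-sided $z$-test, the chi-squared test, or any other test with a bounded acceptance region. We also prove that every bandit test other than a $z$-test depends on the sample order and is inadmissible for the null of no effect. Aggregating over permutations, however, can make the loss arbitrarily small. The power guarantees transfer to doubly robust pseudo-outcomes in i.i.d. and dynamic experiments.

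## 1 Introduction

This paper studies the limits of bandit-based A/B testing. Online experiments are short and their effects are small, so the sample size that a test requires is a central concern. A company also rarely looks at a single number. A ride-sharing platform may ask whether a new dispatch policy improves any of several metrics in any of several customer segments.

Wang, Wen, Zhang, Yan and Shi (2025), building on Chen, Yan and Zhang (2023), propose a three-step approach for one metric. They compute doubly robust pseudo-outcomes, let a two-armed bandit choose the sign with which each enters a sum, and combine the $p$-values from many random orderings. The sum is asymptotically standard normal at zero effect under every policy. The policy can therefore be chosen for power alone. The same is true with several metrics, where an arm is a direction.

This freedom raises three questions. Can a good policy beat the classical tests? If not, how much data does the framework waste? Can the permutation step recover that loss? We answer all three.

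### 1.1 Related works

Wang et al. (2025) consider one-tailed and two-tailed rejection regions. Their TAB test uses the policy that is optimal in the two-tailed class for one metric and a one-sided hypothesis. Sums of predictably chosen scores also underlie online one-step inference (Luedtke and van der Laan, 2016) and martingale kernel tests (Chatterjee and Ramdas, 2025). These papers analyze particular policies for particular problems.

The closest efficiency results concern sample splitting (Cox, 1975). Kim and Ramdas (2024) obtain normally calibrated split tests that lose a factor $\sqrt2$ in certain high-dimensional problems. Gerber, Han and Polyanskiy (2023) show that classifier-based split tests attain minimax rates for several nonparametric classes. Fithian, Sun and Taylor (2014) prove that split tests are typically inadmissible, using complete class theory that goes back to Birnbaum (1955). Our main result covers every test and every alternative at once, with a sharp constant.

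Several ingredients of our proofs are known. Following the conditional rejection probability of a fixed-sample test is an idea from adaptive trials (Müller and Schäfer, 2004) and anytime-valid inference (Koning and van Meer, 2025; Holmes and Walker, 2026). Spending a fixed variance budget through data-dependent weights is due to Fisher (1998). Lemma 1 is the reverse isoperimetric bound of Bakry and Ledoux (1996), and the probit transform of a conditional probability is used by Eldan (2015). The proof of Theorem 3 uses the drift of Föllmer (1985). The new difficulty is that a bandit gives every observation the same weight. We handle it by slowing down the test being followed and bounding the total delay sharply.

### 1.2 Contributions

- **The price is $4/3$.** Every power function is that of a one-tailed bandit test with one third more data. For every test with a bounded acceptance region, no smaller increase suffices (Theorem 1).
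- **Adaptivity forces order dependence.** A one- or two-tailed bandit test is either a $z$-test in a fixed direction, or it depends on the ordering and can be strictly improved (Theorem 2).
- **Permutations remove the price.** With the quantile rule for combining $p$-values, permuted bandit tests approximate every nonrandomized test at the original sample size (Theorem 3).

### 1.3 Paper organization

Section 2 states the results in the Gaussian limit. Section 3 transfers them to discrete time and to estimated pseudo-outcomes. Section 4 concludes. All proofs are in the Supplementary Materials.

## 2 A/B testing in the Gaussian limit

### 2.1 Testing hypotheses

Let $\tau\in\mathbb R^d$ collect the average treatment effects (ATEs) for $d$ metrics or segments. We consider
$$\mathcal H_0:\tau=0\qquad\text{or}\qquad \mathcal H_0^-:\tau\le0\ \text{ coordinatewise}.$$
Each unit supplies a pseudo-outcome with mean $\tau$ and positive definite covariance $\Sigma$. Let $\xi_i$ be the $i$th pseudo-outcome multiplied by $\Sigma^{-1/2}$, and put $\mu=\sqrt n\,\Sigma^{-1/2}\tau$. For weak signals, $n^{-1/2}\sum_{i\le nt}\xi_i$ converges to
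$$X_t=\mu t+W_t,$$
where $W$ is a standard Brownian motion in $\mathbb R^d$. Time $t$ corresponds to $nt$ units.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $z=\Phi^{-1}(1-\alpha)$, and $G$ for a standard normal vector. A *benchmark* is a measurable function $\psi:\mathbb R^d\to[0,1]$ with $\mathbb E\psi(G)=\alpha\in(0,1)$. It rejects with probability $\psi(X_1)$, so its power function is
$$\beta_\psi(\mu)=\mathbb E\psi(\mu+G).$$
By sufficiency, every test based on $(X_t)_{t\le1}$ with size $\alpha$ at $\mu=0$ has a power function of this form. We call $\psi$ *monotone* if $x\mapsto\psi(\Sigma^{-1/2}x)$ is nondecreasing in each coordinate.

### 2.2 Bandit tests

Before seeing $\xi_i$, the agent chooses a unit vector $\theta_i$, possibly at random. The statistic after $N$ units is
$$\widehat T_N=N^{-1/2}\sum_{i=1}^N\theta_i^\top\xi_i .$$
For $d=1$ the arms are $\pm1$, and this is the statistic of Wang et al. (2025).

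To *play* a vector $\vartheta$ with $|\vartheta|\le1$ means to choose
$$\theta_i=\pm\vartheta/|\vartheta|\quad\text{with probabilities }(1\pm|\vartheta|)/2. \tag{1}$$
When $\vartheta=0$, any fixed unit vector replaces $\vartheta/|\vartheta|$. The random signs contribute independent noise in the limit, so the cumulative reward becomes
$$T(t)=\int_0^t\vartheta_s^\top dX_s+\int_0^t\sqrt{1-|\vartheta_s|^2}\,d\widetilde W_s. \tag{2}$$

Formally, under $\mathbb P_0$ the pair $(X,\widetilde W)$ is a standard $(d+1)$-dimensional Brownian motion in a filtration $(\mathcal F_t)$, which may carry further randomization. A *policy* is a progressively measurable process with $|\vartheta_t|\le1$. The *horizon* $H$ represents $N/n$, and
$$d\mathbb P_\mu/d\mathbb P_0=\exp(\mu^\top X_H-H|\mu|^2/2)\quad\text{on }\mathcal F_H.$$
By Lévy's characterization,
$$T(t)-\int_0^t\vartheta_s^\top\mu\,ds\quad\text{is a standard }(\mathcal F_t)\text{-Brownian motion under }\mathbb P_\mu. \tag{3}$$

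A *one-tailed* bandit test rejects when $T(H)>z\sqrt H$. A *two-tailed* bandit test rejects when $|T(H)|>\Phi^{-1}(1-\alpha/2)\sqrt H$. These are Classes I and III of Wang et al. (2025), and their Class II is the mirror image of Class I. Both have size $\alpha$ under $\mathcal H_0$ for every policy.

We call a policy *nonnegative* if $\Sigma^{-1/2}\vartheta_t\ge0$. By (3), its one-tailed test also has level $\alpha$ under $\mathcal H_0^-$.

### 2.3 Oracle test via tracking

Fix a benchmark $\psi$. For $v>0$, define
$$p(v,y)=\mathbb E\psi(y+\sqrt v\,G),\qquad \mathcal I=\varphi\circ\Phi^{-1},\qquad g(v,y)=\frac{\sqrt v\,\nabla_yp(v,y)}{\mathcal I(p(v,y))}.$$
Lemma 1 shows that $|g|\le1$. These functions are often explicit. For example, the test $\max_jx_j>c$ has $p(v,y)=1-\prod_j\Phi((c-y_j)/\sqrt v)$.

Our policy feeds the benchmark a weighted sum $Y=\int a\,dX$ of the data. It keeps three budgets:

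- $r$ is the total weight still to be added to $Y$;
- $v$ is the variance that $Y$ may still accumulate;
- $k$ is the variance of $T(H)$ not yet used by the first integral in (2).

The policy keeps the bandit's conditional rejection probability equal to $p(v,Y)$. When this would require $|\vartheta|>1$, it reduces the speed $b$ at which data enter $Y$.

> **Algorithm 1: tracking policy.** Start from $Y=0$, $r=v=1$ and $k=H$. While $J=r^2/v$ is positive:
>
> 1. Compute $g=g(v,Y)$, the speed $b=1/\max\{1,|g|\sqrt{k/J}\}$, and the weight $a=bv/r$.
> 2. Play $\vartheta=b\sqrt{k/J}\,g$.
> 3. Update $dY=a\,dX$, $dr=-a\,dt$, $dv=-a^2dt$ and $dk=-|\vartheta|^2dt$.
>
> Once $J$ reaches zero, play $\vartheta=0$ until time $H$.

**Theorem 1.** *Let $d\ge1$, let $\alpha\in(0,1)$, and let $\psi$ be any benchmark.*

(i) **Exact reproduction of power:** *For every $H\ge4/3$, Algorithm 1 defines a policy, and*
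$$\mathbb P_\mu\big(T(H)>z\sqrt H\big)=\beta_\psi(\mu)\qquad\text{for all }\mu\in\mathbb R^d.$$
*If $\psi$ is monotone, the policy is nonnegative.*

(ii) **Sharpness:** *Suppose that $\psi(x)=1$ whenever $\max_{j\le q}e_j^\top x>c$, for some unit vectors $e_1,\dots,e_q$ and some constant $c$. Let $\rho$ be the distance from the origin to the convex hull of the $e_j$. If a one-tailed bandit test with horizon $H$ is at least as powerful as $\psi$ at $me_j$ for all $j$ and all large $m$, then*
$$H\ge\frac4{4-(1-\rho)^2}.$$

If $\psi=1$ outside a bounded set, we may take $e_2=-e_1$, so $\rho=0$. The least horizon at which such a test can be matched is therefore exactly $4/3$, whatever the test, level and dimension. For the one-sided maximum test with $\Sigma=I_d$, we have $\rho=d^{-1/2}$. Hence $4/3$ is also the best dimension-free constant for monotone tests of $\mathcal H_0^-$.

Since part (i) reproduces the whole power function, every minimax or average-power guarantee of the benchmark carries over to the bandit test.

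**Remark 1.** Continual adaptation is strictly better than sample splitting. Suppose $d=1$, a sign is chosen from $n_1$ units, and a one-sided $z$-test is run on $n_2$ others. Averaged over $\mu=\pm m$, the sign is wrong with probability at least $\Phi(-m\sqrt{n_1/n})$, and the test then accepts with probability at least $1-\alpha$. With either sign it accepts with probability at least $\Phi(z-m\sqrt{n_2/n})$. Letting $m\to\infty$ shows that matching the two-sided $z$-test requires $n_1\ge n$ and $n_2\ge n$.

### 2.4 Ordering and permutation

In the limit, rerunning a policy on randomly permuted data produces copies of $T(H)$ that are conditionally independent given $X_H$ (see the proof of Theorem 5). We call these copies *runs*.

**Theorem 2.** *Consider a one- or two-tailed bandit test with any policy and horizon. Either its decision agrees almost surely with that of a constant policy $\vartheta\equiv e$, $|e|=1$, or both of the following hold.*

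(i) **Order dependence:** *Two runs give different decisions with positive probability.*

(ii) **Inadmissibility:** *Some test based on $X_H$ has size $\alpha$ under $\mathcal H_0$ and strictly greater power at every $\mu\ne0$.*

**Remark 2.** For $d=1$, the Neyman–Pearson lemma already shows that no policy beats the one-sided $z$-test at any $\mu>0$. The limiting power of TAB given by Wang et al. (2025) is
$$\Phi(\mu-c)+e^{2\mu c}\Phi(-\mu-c),\qquad c=\Phi^{-1}(1-\alpha/2).$$
For $\mu>0$ it lies strictly between the powers of the two-sided and one-sided $z$-tests. At $\alpha=0.05$ and $\mu=2$, the three values are about $0.52$, $0.61$ and $0.64$.

Now take $H=1$ and $B$ runs. Each run gives a one-tailed $p$-value $\Phi(-T(1))$ or a two-tailed $p$-value $2\Phi(-|T(1)|)$. The quantile rule of Meinshausen, Meier and Bühlmann (2009), one of the rules used by Wang et al. (2025), rejects when
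$$\#\{\ell\le B:p_\ell\le\alpha\gamma\}\ge\gamma B. \tag{4}$$
By Markov's inequality, it has level $\alpha$ whenever the individual $p$-values are valid. Although this bound looks wasteful, a suitable policy loses almost nothing.

**Theorem 3.** *Let $\psi=1_A$ be a benchmark, and let $\epsilon,R>0$. For either type of $p$-value, there are a policy with horizon $1$, a quantile level $\gamma\in(0,1)$ and an integer $B$ such that*
$$\sup_{|\mu|\le R}\mathbb P_\mu\{\text{the decision (4) differs from }1_A(X_1)\}\le\epsilon.$$
*For monotone $\psi$ and one-tailed $p$-values, the policy can be taken nonnegative.*

## 3 A/B testing in i.i.d. and dynamic settings

### 3.1 Discrete time

The factor $4/3$ does not require $d$ to be small relative to $n$. Let $\xi_1,\dots,\xi_N$ be independent $N(\mu/\sqrt n,I_d)$ vectors, with $N=\lceil4n/3\rceil$ and $H=N/n$. Joining their scaled partial sums by independent Brownian bridges produces exactly the process $X$. Run Algorithm 1 on this path, and play $\vartheta_{(i-1)/n}$ for unit $i$ according to (1).

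**Theorem 4.** *There is a sequence $\epsilon_n\to0$, depending only on $\alpha$, such that for every $d$, every benchmark $\psi$ and every probability distribution $\pi$ on $\mathbb R^d$,*
$$\Big|\int\{\mathbb P_\mu(\widehat T_N>z)-\beta_\psi(\mu)\}\,\pi(d\mu)\Big|\le\epsilon_n\Big\{\iint e^{H\mu^\top\mu'}\pi(d\mu)\pi(d\mu')\Big\}^{1/2}.$$

The double integral is one plus the chi-squared divergence between the mixture alternative and the null. The theorem thus covers all bounded $\mu$, as well as high-dimensional priors with bounded divergence.

### 3.2 Practical test via pseudo outcomes

Now fix $d$, and let $\widehat\tau_i\in\mathbb R^d$ be estimated pseudo-outcomes. In the i.i.d. setting a unit is a customer, and $\widehat\tau_i$ is the augmented inverse propensity weighted score (Chernozhukov et al., 2018). In the dynamic setting a unit is a day, and $\widehat\tau_i$ is the double reinforcement learning score (Kallus and Uehara, 2020). As in the analysis of Wang et al. (2025), the nuisance functions are fitted on an external dataset $\mathcal D$. We also compute a matrix $\widehat\Sigma$ from $\mathcal D$.

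**Assumption 1.** Given $\mathcal D$, the $\widehat\tau_i$ are i.i.d. For the ATE vector $\tau_n$ and some positive definite $\Sigma$,
$$\mathbb E(\widehat\tau_i\mid\mathcal D)=\tau_n+o_p(n^{-1/2}),\qquad \mathbb E(\widehat\tau_i\widehat\tau_i^\top\mid\mathcal D)\to_p\Sigma,$$
$$\widehat\Sigma\to_p\Sigma,\qquad \mathbb E(|\widehat\tau_i|^3\mid\mathcal D)=O_p(1).$$

The first condition is the usual consequence of double robustness and a product-rate condition on the nuisance estimators.

Let $\Sigma_0$ be a working matrix, either fixed or equal to $\widehat\Sigma$. To play $\vartheta$, draw $\theta_i$ by (1), set $w_i=\Sigma_0^{-1/2}\theta_i$, and use
$$\widehat T_N=N^{-1/2}\sum_{i=1}^N\frac{w_i^\top\widehat\tau_i}{(w_i^\top\widehat\Sigma w_i)^{1/2}}.$$

**Theorem 5.** *Suppose Assumption 1 holds and $N/n$ converges to a positive constant.*

(i) **Type-I error control:** *For any policy, the one-tailed test and the rule (4) with one-tailed $p$-values have asymptotic level $\alpha$ if $\tau_n=0$, or if $\tau_n\le0$ and $\Sigma_0^{-1/2}\vartheta\ge0$ throughout. When $\tau_n=0$, the same holds for the two-tailed versions. The working matrix need not be correct.*

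(ii) **Local power:** *Given a benchmark $\psi$ and $\epsilon,R>0$, there is a policy with the following property. Whenever $\Sigma_0\to_p\Sigma$ and $\sqrt n\,\Sigma^{-1/2}\tau_n\to\mu$ with $|\mu|\le R$, the limiting power of its one-tailed test with $N=\lceil4n/3\rceil$ is within $\epsilon$ of $\beta_\psi(\mu)$. If $\psi=1_A$, the same is achieved with $N=n$ by the rule (4), for a suitable policy, $\gamma$ and $B$. For monotone $\psi$, the one-tailed policies can be taken nonnegative.*

## 4 Conclusion

A bandit applied to pseudo-outcomes creates no power. It does provide a calibration that holds under every policy, and this calibration never needs to cost more than one third of additional data. For one-tailed bandit tests that cost is attained against every benchmark with a bounded acceptance region. Permutations can remove it in the limit.

Three limitations remain. First, the lower bound comes from alternatives with power close to one, so the cost at one moderate power can be smaller. Second, the proof of Theorem 3 uses a very small $\gamma$ and many permutations; it shows what is possible but is not a practical recipe. Third, we have not determined the exact price of a single two-tailed run.

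# Supplementary Materials

## A1 Theoretical proof

### A1.1 Preliminary

**Lemma 1.** *For $v>0$, the function $p$ is smooth, takes values in $(0,1)$, and satisfies $\partial_vp=\frac12\Delta p$. Moreover $|g|\le1$, and in particular $|\nabla p|\le v^{-1/2}$.*

*Proof.* The first assertions are standard properties of Gaussian smoothing, since $0<\alpha<1$. Also,
$$\sqrt v\,\nabla p=\mathbb E[G\,\psi(y+\sqrt v\,G)].$$
For a unit vector $e$ and $c=\Phi^{-1}(1-p)$,
$$\mathbb E[(e^\top G-c)\,\psi(y+\sqrt v\,G)]\le\mathbb E(e^\top G-c)_+=\varphi(c)-cp.$$
Thus $\sqrt v\,e^\top\nabla p\le\varphi(c)=\mathcal I(p)$. ∎

We also use the following consequence of the Cauchy–Schwarz inequality. For any event $E$ determined by one or several runs,
$$\mathbb P_\mu(E)\le e^{H|\mu|^2/2}\,\mathbb P_0(E)^{1/2}. \tag{A1}$$

### A1.2 Proof of Theorem 1

Steps I–III prove (i), and Step IV proves (ii).

*Step I: the algorithm finishes by time $H$.* The coefficients in Algorithm 1 are locally Lipschitz functions of $(Y,r,v,k)\in\mathbb R^d\times(0,\infty)^3$. Hence there is a unique solution, adapted to $X$, up to the time $\zeta$ at which it leaves all compact subsets of this domain. By construction, $0<b\le1$ and $|\vartheta|\le1$. Before $\zeta$,
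$$\frac{\dot r}r=-\frac bJ,\qquad\frac{\dot v}v=-\frac{b^2}J,\qquad\frac{\dot k}k=-\frac{b^2|g|^2}J,\qquad\dot J=-(2b-b^2). \tag{A2}$$

Consider the potential
$$U(J,k)=\min_{\eta\ge1}\Big(\eta J+\frac k{4\eta}\Big)=\begin{cases}J+k/4,&k\le4J,\\ \sqrt{kJ},&k\ge4J.\end{cases}$$
It is continuously differentiable, with $\partial_JU=\eta$ and $\partial_kU=1/(4\eta)$, where $\eta=\max\{1,\sqrt{k/(4J)}\}$. Therefore
$$-\dot U=\eta(2b-b^2)+\frac{|\vartheta|^2}{4\eta}.$$

If $b=1$, the right side is at least $\eta\ge1$. If $b<1$, then $|\vartheta|=1$, and Lemma 1 gives
$$b=\frac{\sqrt{J/k}}{|g|}\ge\sqrt{J/k}\ge\frac1{2\eta}.$$
Since $2b-b^2$ increases on $[0,1]$,
$$-\dot U\ge\eta\Big(\frac1\eta-\frac1{4\eta^2}\Big)+\frac1{4\eta}=1.$$
So $\dot U\le-1$ in both cases. As $U\ge0$,
$$\zeta-t\le U(J_t,k_t)\ \text{ for }t<\zeta,\qquad\text{and}\qquad\zeta\le U(1,H)\le1+H/4\le H. \tag{A3}$$
The last inequality is the condition $H\ge4/3$.

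Finally, $J_t\downarrow0$ as $t\uparrow\zeta$. Otherwise (A2) would keep $r,v,k$ bounded away from zero, $a=br/J$ would be bounded, and $Y$ would converge. This would contradict the definition of $\zeta$.

*Step II: the bandit tracks the benchmark.* For $t<\zeta$, set
$$M_t=p(v_t,Y_t),\qquad Z_t=\Phi^{-1}(M_t),\qquad\sigma_t=\frac{ag}{\sqrt v}=\frac{bg}{\sqrt J}.$$
Itô's formula and the heat equation give $dM=\mathcal I(M)\sigma^\top dX$. Since $(\Phi^{-1})'=1/\mathcal I$ and $(\Phi^{-1})''=\Phi^{-1}/\mathcal I^2$,
$$dZ=\sigma^\top dX+\tfrac12Z|\sigma|^2dt.$$
We have $\vartheta=\sqrt k\,\sigma$ and $\dot k=-k|\sigma|^2$, so $d(\sqrt k\,Z)=\vartheta^\top dX$. Put $S_t=\int_0^t\vartheta^\top dX$. As $Z_0=-z$,
$$M_t=\Phi\Big(\frac{S_t-z\sqrt H}{\sqrt{k_t}}\Big),\qquad t<\zeta. \tag{A4}$$

The policy depends on $X$ alone. Hence, given the path $X$, the variable $T(H)$ is normal with mean $S_\zeta$ and variance $\int_0^H(1-|\vartheta|^2)\,dt=k_\zeta$. It follows from (A4) that
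$$\lim_{t\uparrow\zeta}M_t=\mathbb P\big(T(H)>z\sqrt H\mid X\big)\quad\text{almost surely}. \tag{A5}$$
This includes the event $k_\zeta=0$, where $S_\zeta=T(H)\ne z\sqrt H$ almost surely. The conditional probability does not depend on $\mu$, and all the $\mathbb P_\mu$ are equivalent. So (A5) holds under every $\mathbb P_\mu$.

*Step III: slowing down does not change the power.* Under $\mathbb P_\mu$,
$$Y_t+r_t\mu=\mu+\int_0^ta\,dW.$$
Thus $p(v_t,Y_t+r_t\mu)$ is a bounded local martingale on $[0,\zeta)$ with initial value $\beta_\psi(\mu)$. Its limit at $\zeta$ therefore has expectation $\beta_\psi(\mu)$. By Lemma 1 and Step I,
$$|p(v_t,Y_t+r_t\mu)-M_t|\le\frac{|\mu|\,r_t}{\sqrt{v_t}}=|\mu|\sqrt{J_t}\to0.$$
Taking expectations in (A5) proves the power identity.

If $\psi$ is monotone, so is $p(v,\cdot)$, which means $\Sigma^{-1/2}\nabla p\ge0$. Since $\vartheta$ is a nonnegative multiple of $\nabla p$, the policy is nonnegative.

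*Step IV: the lower bound.* Choose probabilities $\pi_j$ with $|\sum_j\pi_je_j|=\rho$. Put $\mu_j=me_j$, $\bar\mu=\sum_j\pi_j\mu_j$ and $t=H/2$. Under $\mathbb P_{\mu_j}$ the drift of $T$ is at most $m$. By (3), every policy satisfies
$$\mathbb P_{\mu_j}(\text{accept}\mid\mathcal F_t)\ge D:=\Phi\Big(\frac{z\sqrt H-T(t)-mt}{\sqrt t}\Big).$$

On $\mathcal F_t$, Jensen's inequality gives
$$\sum_j\pi_j\frac{d\mathbb P_{\mu_j}}{d\mathbb P_0}\ge\exp(\bar\mu^\top X_t-tm^2/2)=e^{-tm^2(1-\rho^2)/2}\,\frac{d\mathbb P_{\bar\mu}}{d\mathbb P_0}.$$
Under $\mathbb P_{\bar\mu}$, the variable $T(t)$ is at most $m\rho t$ plus an $N(0,t)$ variable. Hence
$$\mathbb E_{\bar\mu}D\ge\Phi\big(z-m(1+\rho)\sqrt H/2\big).$$

The benchmark accepts at $\mu_j$ with probability at most $\Phi(c-m)$. If the bandit test is at least as powerful, then for all large $m$,
$$\Phi(c-m)\ge e^{-Hm^2(1-\rho^2)/4}\,\Phi\big(z-m(1+\rho)\sqrt H/2\big).$$
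Take logarithms, divide by $-m^2/2$, and let $m\to\infty$. This gives
$$1\le H\Big\{\frac{1-\rho^2}2+\frac{(1+\rho)^2}4\Big\}=H\,\frac{4-(1-\rho)^2}4.\qquad∎$$

### A1.3 Proof of Theorem 2

Let $f(x)=\mathbb P(\text{reject}\mid X_H=x)$, which does not depend on $\mu$.

*Step I: if $f\in\{0,1\}$ almost everywhere, the test is a $z$-test.* In this case the decision equals $f(X_H)$ almost surely. Let $\mathcal R$ be the rejection region for $T(H)$. For $t<H$, define
$$F(t,y)=\mathbb P(y+\sqrt{H-t}\,G_1\in\mathcal R),\qquad Q(t,x)=\mathbb Ef(x+\sqrt{H-t}\,G).$$
Both functions are real analytic and solve the backward heat equation. Conditioning on $\mathcal F_t$ under $\mathbb P_0$ gives $F(t,T(t))=Q(t,X_t)$ for all $t<H$. Comparing quadratic variations yields
$$F_y(t,T(t))^2=|\nabla Q(t,X_t)|^2. \tag{A6}$$

For both types of region, $F_y>0$ when $y>0$, and $F\to1$ as $y\to\infty$. The open set
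$$O=\{(t,x):0<t<H,\ Q(t,x)>F(t,0)\}$$
is nonempty, because $T(t)>0$ with probability $1/2$. On $O$, the equation $F(t,u)=Q(t,x)$ defines a smooth function $u(t,x)>0$. Moreover, $u(t,X_t)=|T(t)|$ whenever $(t,X_t)\in O$.

Since $\nabla Q=F_y\nabla u$ and $X_t$ has a positive density, (A6) gives $|\nabla u|=1$ on $O$. The two heat equations then imply $\partial_tu+\frac12\Delta u=0$. Consequently,
$$0=(\partial_t+\tfrac12\Delta)|\nabla u|^2=\sum_{i,j}(\partial_i\partial_ju)^2.$$
So the Hessian of $u$ vanishes, and then $\partial_tu=0$. On a ball in $O$ we obtain $u=e^\top x+c$ with $|e|=1$.

By analyticity, $Q(t,x)=F(t,e^\top x+c)$ for all $t<H$ and all $x$. At $(0,0)$ this reads $F(0,c)=\alpha=F(0,0)$, which forces $c=0$. Letting $t\uparrow H$ gives $f(x)=1\{e^\top x\in\mathcal R\}$ almost everywhere.

*Step II: the remaining case.* Two runs disagree with probability $2\mathbb E[f(X_H)\{1-f(X_H)\}]>0$, which proves (i).

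For (ii), choose $\delta>0$ and a bounded set $C$ of positive measure on which $\delta\le f\le1-\delta$. By continuity of translations in $L^1$, the set
$$E=\{(x,y):x,\ x+y,\ x-y\in C\}$$
has positive measure. Define
$$h(x)=\int\{1_E(x-y,y)+1_E(x+y,y)-2\cdot1_E(x,y)\}\,dy.$$
This function is bounded and vanishes outside $C$. It satisfies
$$\int h(x)e^{\mu^\top x}dx=2\iint_Ee^{\mu^\top x}\{\cosh(\mu^\top y)-1\}\,dx\,dy,$$
which is zero at $\mu=0$ and positive otherwise.

Let $\varphi_H$ be the $N(0,HI_d)$ density. For small $\epsilon>0$, the function $f+\epsilon h/\varphi_H$ takes values in $[0,1]$. As a test, its power exceeds that of $f$ by $\epsilon e^{-H|\mu|^2/2}$ times the integral above. ∎

### A1.4 Proof of Theorem 3

By (A1), it suffices to make the disagreement probability small under $\mathbb P_0$.

*Step I: a target function.* Choose $c$ so that
$$A'=A\cap\{x:\mathbf 1^\top\Sigma^{1/2}x>c\}$$
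has standard Gaussian measure $\alpha'$ slightly smaller than $\alpha$. For small $\eta>0$, let
$$f=(1-\eta)1_{A'}/\alpha'+\eta.$$
Then $\mathbb Ef(G)=1$. The function $f$ equals a constant above $1/\alpha$ on $A'$ and a constant below $1/\alpha$ elsewhere. It is monotone if $1_A$ is.

Put $Q(t,x)=\mathbb Ef(x+\sqrt{1-t}\,G)$. For a rational $\delta\in(0,1/2)$, let $u_t=\nabla\log Q(t,X_t)$ on $(\delta,1-\delta]$ and $u_t=0$ elsewhere. This process is bounded, because $f$ is bounded and $f\ge\eta$. Write $S=\int u^\top dX$ and $V=\int|u|^2dt$. By Itô's formula,
$$L_\delta:=e^{S-V/2}=\frac{Q(1-\delta,X_{1-\delta})}{Q(\delta,X_\delta)}.$$
Hence $\mathbb E_0L_\delta=1$, and $L_\delta\to f(X_1)$ in $L^1$ as $\delta\to0$.

*Step II: tail probabilities.* For large $\lambda$, let $T^+$ be the reward process of the policy $u_t/\lambda$. This policy is nonnegative if $f$ is monotone. Given $X$, the variable $T^+(1)$ is $N(S/\lambda,\,1-V/\lambda^2)$. The standardized value of the threshold $\lambda$ is
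$$\frac{\lambda-S/\lambda}{\sqrt{1-V/\lambda^2}}=\lambda+\frac{V/2-S}\lambda+O(\lambda^{-3}).$$
Mills' ratio therefore gives
$$\frac{\mathbb P(T^+(1)>\lambda\mid X)}{\Phi(-\lambda)}\to L_\delta\quad\text{almost surely as }\lambda\to\infty.$$
For one-tailed $p$-values, use this policy and set $\alpha\gamma=\Phi(-\lambda)$.

For two-tailed $p$-values, use the policy $\operatorname{sign}(T(\delta))\,u_t/\lambda$ and set $\alpha\gamma=2\Phi(-\lambda)$. Since $T(\delta)=\widetilde W_\delta$, the symmetry of $\widetilde W$ gives
$$\mathbb P(|T(1)|>\lambda\mid X)\ge2\,\mathbb P(T^+(1)>\lambda,\ \widetilde W_\delta>0\mid X).$$
Given $X$, the pair $(T^+(1),\widetilde W_\delta)$ is Gaussian with correlation at least $\sqrt\delta$. Hence $\mathbb P(\widetilde W_\delta>0\mid T^+(1)>\lambda,X)\to1$.

In both cases, the variable $K_\lambda=\mathbb P(p_1\le\alpha\gamma\mid X)/(\alpha\gamma)$ is nonnegative, has mean one, and satisfies $\liminf K_\lambda\ge L_\delta$. By dominated convergence,
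$$\mathbb E_0|K_\lambda-L_\delta|=2\,\mathbb E_0(L_\delta-K_\lambda)_+\to0.$$

*Step III: aggregation.* Let $q(X_1)=\mathbb P(p_1\le\alpha\gamma\mid X_1)$. Taking $\delta$ small and then $\lambda$ large makes $q/(\alpha\gamma)$ arbitrarily close to $f$ in $L^1$. Outside an event of arbitrarily small probability, we then have $q>\gamma$ on $A'$ and $q<\gamma$ off $A'$.

Given $X_1$, the count in (4) is binomial with parameters $B$ and $q$. By the law of large numbers, for large $B$ the decision equals $1_{A'}(X_1)$ with probability arbitrarily close to one. Since $\alpha-\alpha'$ is arbitrarily small, the proof is complete. ∎

### A1.5 Proof of Theorem 4

We work under $\mathbb P_0$. Note that $4/3\le H\le2$, and write $\underline t=\lfloor nt\rfloor/n$.

*Step I: dimension-free regularity.* We claim that
$$\sup_{d,\psi}\ \mathbb E_0\int_0^H|\vartheta_t-\vartheta_{\underline t}|^2dt\to0. \tag{A7}$$
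Fix $\delta\in(0,1/2)$ and $\Lambda>0$. Let $\kappa$ be the first time that $J_t=\delta$ or $|S_t|=\Lambda$. Before $\kappa$, (A2) bounds $r,v,k$ away from zero, and (A4) bounds $M$ away from zero and one. These bounds depend only on $(\delta,\Lambda,\alpha)$.

The vector $\vartheta$ is the projection of $\sqrt{k/J}\,g$ onto the unit ball. Before $\kappa$, it is therefore a Lipschitz function of $(\nabla p,M,r,v,k)$, with a constant depending only on $(\delta,\Lambda,\alpha)$. Stopped at $\kappa$, the processes $\nabla p(v_t,Y_t)$ and $M_t$ are martingales, with norms bounded by Lemma 1. The other three processes are Lipschitz in time. Orthogonality of martingale increments now gives
$$\mathbb E_0\int_0^\kappa|\vartheta_t-\vartheta_{\underline t}|^2dt\le C(\delta,\Lambda,\alpha)/n.$$

After $\kappa$, the integrand is at most $4$, and it vanishes after $\zeta+1/n$. The maximal inequality gives $\mathbb P_0(|S_\kappa|=\Lambda)\le2/\Lambda^2$. If $J_\kappa=\delta$, then (A3) gives $\zeta-\kappa\le\sqrt{2\delta}$. Letting $n\to\infty$, and then $\Lambda\to\infty$ and $\delta\to0$, proves (A7).

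*Step II: random signs.* Take arbitrary sequences of dimensions and benchmarks. Let $e_i$ be the direction used for unit $i$ before its sign is drawn. The variables $e_i^\top\xi_i$ are standard normal, and each is independent of the past.

Given $X$, the statistic $\sqrt H\,\widehat T_N$ is a sum of independent terms whose largest absolute value is $o_p(1)$. By (A7), its conditional mean and variance are
$$\int_0^H\vartheta_{\underline t}^\top dX_t=S_\zeta+o_p(1),\qquad\frac1n\sum_i(1-|\vartheta_{(i-1)/n}|^2)(e_i^\top\xi_i)^2=k_\zeta+o_p(1).$$
By Lindeberg's theorem, the bounded-Lipschitz distance between its conditional law and that of $T(H)$ tends to zero in probability.

Let $\Delta_n(X)$ be the difference between the two conditional rejection probabilities. Since $T(H)\sim N(0,H)$, we have $\mathbb P_0(|T(H)-z\sqrt H|\le\eta)\le\eta$. Approximating the rejection indicator by Lipschitz functions therefore gives $\mathbb E_0\Delta_n^2\to0$. As the sequences were arbitrary, this convergence is uniform in $d$ and $\psi$.

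By Theorem 1, the left side of the claimed inequality is $|\mathbb E_0(\Delta_nL_\pi)|$, where $L_\pi=\int(d\mathbb P_\mu/d\mathbb P_0)\,\pi(d\mu)$. The stated double integral equals $\mathbb E_0L_\pi^2$, so the Cauchy–Schwarz inequality finishes the proof. ∎

### A1.6 Proof of Theorem 5

We argue conditionally on $\mathcal D$, on events of arbitrarily high probability where the third moment in Assumption 1 is bounded.

*Step I: validity.* Let $R_i$ be the $i$th standardized reward, and let $m_i$ be its conditional mean given the past. Under either null condition, $m_i\le\eta_n$ for a nonnegative $\eta_n=o_p(n^{-1/2})$. The conditional second moments of the $R_i$ tend uniformly to one, and their conditional third moments are bounded. With independent standard normal $G_i$, the martingale central limit theorem gives
$$T'=N^{-1/2}\sum_i(R_i-m_i+m_iG_i)\Rightarrow N(0,1).$$

Put $D=N^{-1/2}\sum_i|m_i|$. Given the rewards and their history, $\widehat T_N-T'$ has mean at most $2\sqrt N\eta_n-D$ and variance at most $CD/\sqrt N$. For $\delta>0$, Chebyshev's inequality bounds the conditional probability that it exceeds $2\sqrt N\eta_n+\delta$ by
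$$\frac{CD}{\sqrt N(D+\delta)^2}\le\frac C{4\delta\sqrt N}.$$
Hence $\limsup\mathbb P(\widehat T_N\ge x)\le\Phi(-x)$ for every $x$. When $\tau_n=0$, the same argument applies to $-\widehat T_N$. A randomly permuted sample has the same law as the original sample, so Markov's inequality gives the claim for (4).

*Step II: block policies.* The policy of Theorem 1 and the one-tailed policy of Theorem 3 are adapted to $X$. They take values in a compact convex set $\mathcal B$: the unit ball, intersected with $\{\Sigma^{-1/2}\vartheta\ge0\}$ in the monotone case.

Call a policy a *block policy* if it is constant on each of $L$ equal intervals, with a value that is a continuous function of the earlier block increments of $X$. Such processes are dense among bounded $X$-adapted processes in $L^2(dt\times\mathbb P_0)$. To see this, approximate first by simple processes, then approximate each value by a continuous function of finitely many past grid increments, and refine the grid. Projecting onto $\mathcal B$ preserves the approximation.

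By the Itô isometry, the corresponding rewards (2) converge in $L^2(\mathbb P_0)$. For the two-tailed policy, approximate $T^+$ on a grid containing $\delta$, and use the statistic
$$\big|\,|T^+(\delta)|+T^+(1)-T^+(\delta)\big|.$$
It is obtained by multiplying all arms after time $\delta$ by the sign of the reward at $\delta$. All these statistics have continuous null distributions. By (A1), we can therefore choose a block policy whose power in the Gaussian limit is within $\epsilon$ of $\beta_\psi$ on $|\mu|\le R$.

*Step III: convergence.* Fix this block policy and $B$ independent random permutations; a single run needs no permutation. Let $I_{\ell j}$ be the set of units in block $j$ of run $\ell$. The policy is evaluated at the block sums of $n^{-1/2}\Sigma_0^{-1/2}\widehat\tau_i$. Put $\xi_i=\Sigma^{-1/2}\widehat\tau_i$. We have
$$|I_{\ell j}|/n\to H/L,\qquad|I_{\ell j}\cap I_{\ell'j'}|/n\to_pH/L^2\quad(\ell\ne\ell').$$

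Conditionally on the permutations, Lyapunov's theorem shows that the sums $n^{-1/2}\sum_{i\in I_{\ell j}}\xi_i$ have a joint Gaussian limit. Each has mean $\mu H/L$ and covariance $(H/L)I_d$. The cross-covariance is zero within a run and $(H/L^2)I_d$ between runs. This is the law of the block increments of $B$ copies of $X$ that are conditionally independent given a common $X_H$. The third-moment bound also gives
$$n^{-1}\sum_{i\in I_{\ell j}}\xi_i\xi_i^\top\to_p(H/L)I_d,\qquad\max_i|\xi_i|/\sqrt n\to_p0.$$

Now condition on the data and the permutations. The vectors $\vartheta$ played by the $X$-adapted block policy are then fixed, and the signs in (1) are independent across units and runs. Each reward is $\pm\tilde e^\top\xi_i$, where $\tilde e$ differs uniformly by $o_p(1)$ from the direction of $\vartheta$. A block's total reward, divided by $\sqrt n$, therefore has conditional mean and variance
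$$\vartheta^\top n^{-1/2}\sum_{i\in I_{\ell j}}\xi_i+o_p(1)\qquad\text{and}\qquad(1-|\vartheta|^2)H/L+o_p(1).$$
By Lindeberg's theorem and the continuity of the policy, the block rewards converge jointly to the increments of (2) for $B$ runs. The rejection probabilities thus converge to those of Step II, which proves (ii). ∎
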